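# Tailored Rectifiers without Power Series: A Short Proof of the C Map Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a very deep network at initialization, the similarity of two outputs can become almost independent of the similarity of the inputs. Tailored Rectifiers counter this by tuning the negative slope of a Leaky ReLU. Their justification is a theorem of Zhang, Botev and Martens, which bounds the distance from the network's C map to the identity in terms of the map's value at zero. The known proof combines a power series theory of C maps with the arc-cosine kernel formula. In this work, we give a short induction that needs neither. The inequalities to be proved survive averaging, and each layer averages its input with a map that satisfies them trivially. The argument covers the same architectures and slopes as the original, and it lowers the constant from $4$ to the optimal value $\pi$.

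## 1 Introduction

Much of what is known about wide networks at initialization is expressed through the *C map*, which sends the cosine similarity of two inputs to that of the corresponding outputs (Poole et al., 2016; Daniely et al., 2016). With growing depth this map tends to flatten, which is associated with poor trainability (Schoenholz et al., 2017).

Martens et al. (2021) proposed Deep Kernel Shaping, which transforms the activation function to keep the C map near the identity. Zhang, Botev and Martens (2022) adapted the idea to Leaky ReLUs in their Tailored Activation Transformation (TAT). Their main theorem (Theorem 1 there) says that, for any depth and topology, the single number $\mathcal C_f(0)$ controls how far the C map $\mathcal C_f$ of a network $f$ and its derivative are from those of the identity.

We show that this theorem follows from a direct induction over the layers. The only calculation is a Gaussian expectation in polar coordinates. The complete proof, starting from the definitions, is in Appendix A.1 and relies on no cited result.

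## 2 Background

We work in the setting of Zhang et al. (2022), with zero biases, normalized inputs, and an activation $\phi$ satisfying $\mathbb E_{z\sim\mathcal N(0,1)}[\phi(z)^2]=1$.

### 2.1 Local C maps

For $c\in[-1,1]$, let $z_1,z_2$ be jointly Gaussian with mean $0$, variance $1$ and correlation $c$. The *local C map* is

$$\mathcal C(c)=\mathbb E[\phi(z_1)\phi(z_2)].$$

The normalized Leaky ReLU with negative slope $\alpha$ is

$$\tilde\phi_\alpha(x)=\sqrt{\tfrac{2}{1+\alpha^2}}\,\big(\max\{x,0\}+\alpha\min\{x,0\}\big).$$

### 2.2 Global C maps

A network $f$ is a finite acyclic graph of affine layers, nonlinear layers and normalized sums. This includes vanilla networks and rescaled ResNets. Each node is assigned a function on $[-1,1]$, its *node map*, by the following rules.

- The input has the identity map, and an affine layer keeps the map of its input.
- A nonlinear layer whose input has map $F$ has map $\mathcal C\circ F$.
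- A sum with weights $w_i$, where $\sum_i w_i^2=1$, of nodes with maps $F_i$ has map $\sum_i w_i^2F_i$.

The *global C map* $\mathcal C_f$ is the map of the output node. Derivatives at $\pm1$ are one-sided.

## 3 The Existing Proof and Its Limitations

The only earlier proof that we know of is in Zhang et al. (2022, Appendix C). It is in the spirit of Theorem 13 of Martens et al. (2021), and has three parts.

1. The arc-cosine kernel formula (Cho & Saul, 2009) gives $\mathcal C$ in closed form. From this one obtains $\mathcal C_f'(1)=1$ and $0\le\mathcal C_f'\le1$.
2. The Hermite expansion of the activation shows that $\mathcal C$ is a power series with non-negative coefficients (Daniely et al., 2016). Compositions and averages preserve this property, so $\mathcal C_f(c)=\sum_n b_nc^n$ with $b_n\ge0$.
3. Evaluating the series and its derivative at the endpoint $c=1$ yields $1-b_1\le 2b_0$. Two termwise estimates then bound the deviations of $\mathcal C_f$ and $\mathcal C_f'$ by $2(1-b_1)\le4\,\mathcal C_f(0)$.

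The properties collected in parts 1 and 2 cannot give a constant below $4$. The polynomial $F(c)=(1+c)^2/4$ has all of them, and $F(-1)+1=1-F'(-1)=4F(0)$.

## 4 Bounding C Maps by Induction

### 4.1 Leaky ReLUs

Our starting point is that a Leaky ReLU layer is an average of a linear layer and an absolute value layer.

**Lemma 1.** *Let $\phi=\tilde\phi_\alpha$ and $\lambda=\frac{(1-\alpha)^2}{2(1+\alpha^2)}\in[0,1]$. Let $U$ be the cosine of a uniformly random angle. Then*

$$\mathcal C(c)=(1-\lambda)\,c+\lambda\,h(c),\qquad\text{where } h(c)=\mathbb E\,|c+U|. \tag{1}$$

*On $[-1,1]$, the function $h$ is continuously differentiable, with $2/\pi\le h\le1$ and $|h'|\le1$.*

We do not claim this decomposition as new. Zhang et al. (2022, Proposition 1) already view a layer as an average of the identity and a ReLU layer. Terjék & González-Sánchez (2025) compute the C map by splitting the activation into a linear term and an absolute value, and our $\lambda$ is their $\Delta_\phi$. Polar coordinates are a classical way to handle $\mathbb E|z_1z_2|$ (see Wellner & Smythe, 2002). Our contribution is the induction that turns the lemma into the following theorem.

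**Theorem 1.** *Let $f$ be any network with activation $\tilde\phi_\alpha$, where $\alpha\ge0$. Then*

$$\max_{c\in[-1,1]}|\mathcal C_f(c)-c|\le\min\{\pi\,\mathcal C_f(0),\ 1+\mathcal C_f(0)\},\qquad \max_{c\in[-1,1]}|\mathcal C_f'(c)-1|\le\min\{\pi\,\mathcal C_f(0),\ 1\}.$$

*In neither inequality can $\pi$ be replaced by a smaller constant.*

The theorem of Zhang et al. (2022) is this pair of inequalities with $4$ in place of $\pi$, so it follows at once.

The idea of the proof is as follows. For a map into $[-1,1]$ with slope in $[-1,1]$, both deviations are at most $2$. The bounds with constant $\pi$ are therefore automatic when the map's value at zero is at least $2/\pi$. This is the case for $h\circ F$, whatever the node map $F$ is. By (1), a nonlinear layer only averages $F$ with $h\circ F$, and averaging preserves the bounds.

### 4.2 Smooth activation functions

Zhang et al. (2022, Theorem 2) also prove a companion bound for smooth activations, again by power series. It is not needed for Theorem 1, but we record that it too has a short inductive proof. We make their smoothness assumption explicit: $\phi$ is twice continuously differentiable, and $\phi,\phi',\phi''$ are square-integrable under $\mathcal N(0,1)$.

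**Theorem 2.** *Let $f$ be a network with such an activation, and suppose that $\mathcal C_f'(1)=1$. Then*

$$\max_{c\in[-1,1]}|\mathcal C_f(c)-c|\le2\,\mathcal C_f''(1),\qquad\max_{c\in[-1,1]}|\mathcal C_f'(c)-1|\le2\,\mathcal C_f''(1).$$

The proof, in Appendix A.2, uses the standard formula for differentiating a Gaussian expectation with respect to the correlation.

## 5 Conclusions

The C map bound behind Tailored Rectifiers is its own induction hypothesis, once the condition $|F'|\le1$ is carried along. This removes the need for Hermite expansions, positive definite functions and closed-form kernels, and it gives the best constant. The proof also applies without change when each layer has its own non-negative slope. The better constant matters only for small $\mathcal C_f(0)$. At the values $0.9$ and $0.95$ used in the TAT experiments, the other term of each minimum is the smaller one.

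## A Technical Results and Proofs

### A.1 Leaky ReLUs

**Proof of Lemma 1.** We have $\tilde\phi_\alpha(x)=ax+b|x|$ with $(a,b)=(1+\alpha,\,1-\alpha)/\sqrt{2(1+\alpha^2)}$, so $a^2=1-\lambda$ and $b^2=\lambda$. The cross terms $z_1|z_2|$ and $|z_1|z_2$ are odd in $(z_1,z_2)$, and so have mean zero. Hence

$$\mathcal C(c)=(1-\lambda)\,c+\lambda\,\mathbb E|z_1z_2|.$$

Let $(R,\theta)$ be the polar coordinates of a standard Gaussian vector in the plane. They are independent, $\theta$ is uniform, and $\mathbb E R^2=2$. Writing $c=\cos t$, we may take $z_1=R\cos\theta$ and $z_2=R\cos(\theta-t)$. Then

$$z_1z_2=\tfrac12R^2\big(c+\cos(2\theta-t)\big).$$

Since $2\theta-t$ is uniform modulo $2\pi$, we get $\mathbb E|z_1z_2|=\mathbb E|c+U|$, which proves (1).

Because $U$ is symmetric,

$$h(c)=\tfrac12\,\mathbb E\big[|c+U|+|c-U|\big]=\mathbb E\max\{|c|,|U|\},$$

and this lies between $\mathbb E|U|=2/\pi$ and $1$. Because $U$ has no atoms, dominated convergence shows that $h'(c)=\mathbb E\,\mathrm{sign}(c+U)$ and that $h'$ is continuous. In particular $|h'|\le1$. $\square$

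**Proof of Theorem 1.** Call a continuously differentiable map $F:[-1,1]\to[-1,1]$ *controlled* if, for all $c\in[-1,1]$,

$$|F'(c)|\le1,\qquad|F(c)-c|\le\pi F(0),\qquad|F'(c)-1|\le\pi F(0). \tag{2}$$

We check the three rules of Section 2.2.

- The identity is controlled.
- A convex combination of controlled maps is controlled, since in (2) each left side is convex in $F$ and each right side is affine in $F$.
- If $F$ is controlled, then so is $H=h\circ F$. Indeed, Lemma 1 gives $|H|\le1$ and $|H'|\le1$, so $|H(c)-c|$ and $|H'(c)-1|$ are both at most $2$, while $\pi H(0)\ge2$. Hence the convex combination $\mathcal C\circ F=(1-\lambda)F+\lambda H$ is controlled.

By induction over the nodes, $\mathcal C_f$ is controlled. This gives both bounds by $\pi\,\mathcal C_f(0)$, and shows that $\mathcal C_f(0)\ge0$.

Next, $\alpha\ge0$ implies $\lambda\le1/2$, so $\mathcal C'\ge1-2\lambda\ge0$ by Lemma 1. Compositions and convex combinations of non-decreasing maps are non-decreasing, so $0\le\mathcal C_f'\le1$. Thus $|\mathcal C_f'(c)-1|\le1$. The mean value theorem, applied to $\mathcal C_f(c)-c$, then gives

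$$|\mathcal C_f(c)-c|\le\mathcal C_f(0)+|c|\le\mathcal C_f(0)+1.$$

For optimality, take a single nonlinear layer with $\alpha\ne1$, so that $\mathcal C_f=\mathcal C$ and $\lambda>0$. From $h(0)=2/\pi$, $h(-1)=1$ and $h'(-1)=-1$ we obtain

$$\mathcal C(-1)+1=1-\mathcal C'(-1)=2\lambda=\pi\,\mathcal C(0)>0.\qquad\square$$

### A.2 Smooth activation functions

**Proof of Theorem 2.** We use the following standard fact (Price, 1958; for square-integrable activations see Daniely et al., 2016). Under the assumptions of Section 4.2, $\mathcal C$ is twice continuously differentiable on $[-1,1]$, and

$$\mathcal C^{(k)}(c)=\mathbb E\big[\phi^{(k)}(z_1)\,\phi^{(k)}(z_2)\big],\qquad k=0,1,2.$$

By Cauchy–Schwarz, the map $F=\mathcal C$ therefore satisfies

$$F(1)=1\qquad\text{and}\qquad|F^{(k)}(c)|\le F^{(k)}(1)\quad\text{for } k=0,1,2 \text{ and } c\in[-1,1]. \tag{3}$$

The identity also satisfies (3), and convex combinations preserve it. If $F$ satisfies (3), then so does $\mathcal C\circ F$. The case $k=0$ is clear, and the chain rule gives

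$$|(\mathcal C\circ F)'(c)|\le\mathcal C'(1)F'(1)=(\mathcal C\circ F)'(1),$$

$$|(\mathcal C\circ F)''(c)|\le\mathcal C''(1)F'(1)^2+\mathcal C'(1)F''(1)=(\mathcal C\circ F)''(1).$$

Hence $|\mathcal C_f''|\le\mathcal C_f''(1)$ on $[-1,1]$. Since $\mathcal C_f(1)=\mathcal C_f'(1)=1$, Taylor's theorem at $1$ yields

$$|\mathcal C_f(c)-c|\le\tfrac12(1-c)^2\,\mathcal C_f''(1),\qquad|\mathcal C_f'(c)-1|\le(1-c)\,\mathcal C_f''(1).$$

Both right sides are at most $2\,\mathcal C_f''(1)$. $\square$
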